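# The Number of Epochs of Mini-batch SGD with Momentum Can Be Reduced to Its Square Root and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamo and Iiduka analyzed mini-batch stochastic gradient descent with momentum (SGDM) for $n$ nonconvex losses whose gradient variance is at most $\sigma^2$ and whose smoothness constants have *mean* $L$. They observed that increasing the batch size saves gradient evaluations. We determine, up to logarithmic factors, how many evaluations any optimizer can save under these assumptions. Let $\Delta$ be the initial gap, $K=L\Delta/\epsilon^2$, and $B=\min\{n,1+\sigma^2/\epsilon^2\}$. The minimax cost of finding an $\epsilon$-stationary point is
$$\tilde\Theta\Big(\min\Big\{BK,\ \sqrt{BK(n+K)}\Big\}\Big),$$
whereas SGDM with the best batch-size schedule costs $\Theta(BK)$. Hence, if $n\ge K$ and SGDM needs $E\ge1$ epochs, the best optimizer needs $\tilde\Theta(\sqrt E)$ epochs. The upper bound is attained by a method that learns its sampling weights from mini-batches. The lower bound covers all randomized optimizers, including those that select and reuse training samples adaptively.

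**Keywords:** batch size; lower bound; nonconvex optimization; SFO complexity; stochastic gradient descent with momentum

## 1. Introduction

Mini-batch SGDM is a standard optimizer for an empirical loss $f=\frac1n\sum_{i=1}^n f_i$. Its batch size is often increased during training (Smith et al., 2018). Building on Liu et al. (2020), Kamo and Iiduka (2025) bounded the gradient norm of SGDM with constant and increasing batch sizes. Kondo and Iiduka (2026) extended the analysis to learning-rate schedules.

Kamo and Iiduka also showed numerically that an increasing batch size lowers the stochastic first-order oracle (SFO) complexity, which is the total number of single-sample gradient evaluations. This raises the question of how low the SFO complexity can be under their assumptions.

These assumptions combine three features. The training set is finite, the variance is bounded, and each $f_i$ is $L_i$-smooth, with only the mean of the $L_i$ entering the bounds. Table 1 shows that previous results do not settle this combination. The faster methods need a stronger smoothness bound or the individual values $L_i$, while the lower bound matching SGDM does not control the mean of the $L_i$.

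**Table 1:** SFO complexity of reaching $\mathbb E\|\nabla f\|\le\epsilon$, with $K=L\Delta/\epsilon^2$ and $B=\min\{n,1+\sigma^2/\epsilon^2\}$. The sources are (1) Kamo and Iiduka (2025), (2) Arjevani et al. (2023), (3) Fang et al. (2018) and Li et al. (2021), (4) Peng et al. (2026), and (5) Tyurin et al. (2023).

| Optimizer | Bounded by $L$ | Remark | SFO complexity |
|---|---|---|---|
| (1) SGDM | mean of $L_i$ | | $O(BK)$ |
| (2) Any | smoothness of $f$ | $n$ unrestricted | $\Omega(\sigma^2K/\epsilon^2)$ |
| (3) SPIDER, PAGE | mean-squared smoothness | | $O(B+\sqrt BK)$ |
| (4) Any | maximum of $L_i$ | no variance bound | $\Omega(n+\sqrt nK)$ |
| (5) Weighted PAGE | mean of $L_i$ | all $L_i$ known | $O(n+\sqrt nK)$ |
| **Algorithm 1 [Theorem 3.2]** | mean of $L_i$ | | $O(\min\{BK,\sqrt{BK(n+K)}\})$ |
| **Any [Theorem 3.3]** | mean of $L_i$ | | $\tilde\Omega(\min\{BK,\sqrt{BK(n+K)}\})$ |

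### 1.1 Contribution

1. The main contribution is a lower bound for every randomized optimizer and every $n$ and $\sigma$ (Theorem 3.3). In the range $\max\{B,K\}\le n\le BK$, it is
$$\tilde\Omega\big(\sqrt{nBK}\big),$$
the geometric mean of the cost of one epoch and the cost of SGDM.

Under a bound on $\max_iL_i$, the complexity stops depending on $n$ once $n$ exceeds $\sigma^2/\epsilon^2$. Under a bound on the mean, it keeps growing until $n$ reaches $BK$.

2. The second contribution is an optimizer that attains this bound without knowing any $L_i$ (Theorem 3.2).

Together, these results give the minimax complexity under the assumptions of Kamo and Iiduka. The bounds agree up to constants when $n\le\max\{K,\sigma^2/\epsilon^2\}$, and up to a power of $\log(BK)$ otherwise.

## 2. Mini-batch Optimizers for Empirical Risk Minimization

### 2.1 Empirical risk minimization

Let $[n]=\{1,\dots,n\}$, let $f_i\colon\mathbb R^d\to\mathbb R_+$ for $i\in[n]$, and let $\theta_0=0$. The dimension $d$ is arbitrary.

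**Assumption 1.**

- (A1) Each $\nabla f_i$ is $L_i$-Lipschitz, and $\frac1n\sum_iL_i\le L$.
- (A2) For all $\theta$, $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma^2$.
- (A3) The function $f$ attains its minimum $f^\star$, and $f(\theta_0)-f^\star\le\Delta$.

A *call* submits a pair $(i,\theta)$ and receives $(f_i(\theta),\nabla f_i(\theta))$. An *optimizer* is a randomized procedure that knows $d,n,L,\sigma,\Delta,\epsilon$, chooses its calls adaptively, and outputs a point $\hat\theta$. Let $\mathrm{SFO}^\star$ be the least number of calls with which some optimizer guarantees $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ under Assumption 1.

We say that $T$ calls are *insufficient* for a class of optimizers if the following holds for some distribution on instances satisfying Assumption 1. For each optimizer in the class making at most $T$ calls, with probability at least $1/2$, we have $\|\nabla f\|>2\epsilon$ at its output and at every queried point. This rules out both $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ and $\min_t\mathbb E\|\nabla f(\theta_t)\|\le\epsilon$.

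Throughout, $K$ exceeds a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and tildes hide a fixed power of $\log(BK)$.

### 2.2 Mini-batch SGDM and an optimizer with learned weights

Mini-batch SGDM with batch sizes $b_t$ is
$$m_t=\beta m_{t-1}+\frac{1-\beta}{b_t}\sum_{j=1}^{b_t}\nabla f_{\xi_{t,j}}(\theta_t),\qquad\theta_{t+1}=\theta_t-\eta m_t,$$
where $m_{-1}=0$ and the $\xi_{t,j}$ are independent and uniform on $[n]$. Fix $\beta$, and let $\eta$ be a small multiple of $1/L$. For $b_t=b$, Kamo and Iiduka (2025, Theorem 3.1) give
$$\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{2L\eta\sigma^2}{b}.$$
The resulting SFO complexity is $O(BK)$, where the full gradient is used if $B=n$.

Algorithm 1 uses the recursive estimator of Nguyen et al. (2017) and the normalized steps of Fang et al. (2018). It samples according to running estimates $\hat L_i$, as Schmidt et al. (2015) do. Gradient differences exceeding these estimates are clipped, and the resulting bias is paid for by the growth of the estimates. We write $\operatorname{clip}(v,\rho)$ for the projection of $v$ onto the centered ball of radius $\rho$.

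**Algorithm 1** (mini-batch optimizer with learned weights).
Set $b=\lceil B\rceil$, $\tau=\max\{1,\lfloor\sqrt{BK/(n+K)}\rfloor\}$, $R=\lceil K/\tau\rceil$, and $\hat L_i=L$ for all $i$. Perform $R$ rounds as follows, writing $\theta_0$ for the point at which the round starts.

1. Set $\bar L=\frac1n\sum_i\hat L_i$. Let $g_0$ be a mini-batch gradient of size $b$ at $\theta_0$, or the full gradient if $B=n$.
2. For $t=0,\dots,\tau-1$, set $\theta_{t+1}=\theta_t-\frac\epsilon L\,g_t/\|g_t\|$, using any unit direction if $g_t=0$. Write $D_{t,i}=\nabla f_i(\theta_{t+1})-\nabla f_i(\theta_t)$. Draw $i_1,\dots,i_\tau$ independently with probabilities $\hat L_i/(n\bar L)$, and set
$$g_{t+1}=g_t+\frac1\tau\sum_{j=1}^\tau\frac{\bar L}{\hat L_{i_j}}\operatorname{clip}\Big(D_{t,i_j},\frac{\epsilon\hat L_{i_j}}L\Big).$$
3. Draw a uniform $t\in\{0,\dots,\tau-1\}$ and a uniform $b$-element subset of $[n]$. For each $i$ in this subset, replace $\hat L_i$ by $\max\{\hat L_i,L\|D_{t,i}\|/\epsilon\}$.

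Output a uniformly chosen point among the $R\tau$ points from which a step was taken.

## 3. SFO Complexity with Predetermined and Adaptive Sampling

### 3.1 Predetermined sampling

An optimizer has *predetermined sampling* if its sequence of indices is fixed, possibly at random, before the run. This includes SGDM and Adam with any batch-size schedule, with or without replacement. The following baseline adapts the argument of Arjevani et al. (2023) to Assumption 1 (see Appendix A.3).

**Theorem 3.1 (Lower bound for all batch-size schedules).** *For optimizers with predetermined sampling, $\Omega(BK)$ calls are insufficient.*

Thus, in the worst case, an increasing batch size improves on a tuned constant batch size by at most a constant factor.

### 3.2 Adaptive sampling

**Theorem 3.2 (Convergence of Algorithm 1).** *Under Assumption 1, Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat\theta)\|\le10\epsilon$ and makes*
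$$O\Big(\min\Big\{BK,\sqrt{BK(n+K)}\Big\}\Big)$$
*calls.*

The proof is in Appendix A.1. Replacing $\epsilon$ by $\epsilon/10$ gives the same bound on $\mathrm{SFO}^\star$. Our main theorem shows that this bound is nearly optimal.

**Theorem 3.3 (Lower bound for all optimizers).** *The following numbers of calls are insufficient for the class of all optimizers:*

*(i)* $\Omega\big(B\sqrt K+\sqrt BK\big)$;

*(ii)* $\Omega\big(\min\{BK,\sqrt{nBK}\}/\log^{C}(BK)\big)$, *where $C$ is an absolute constant.*

*Consequently,*
$$\mathrm{SFO}^\star=\tilde\Theta\Big(\min\Big\{BK,\sqrt{BK(n+K)}\Big\}\Big),$$
*with no logarithmic gap if $n\le K$ or $B=n$.*

We outline the proof of (ii) for $n\le BK$, ignoring logarithms. The details are in Appendices A.2–A.5.

1. We construct a distribution of $O(1)$-Lipschitz, $O(1)$-smooth losses with range $O(J)$. Knowing $J-1$ of them completely does not suffice to find a stationary point of their mean. Such a point must describe $J$ successive answers, and each correct answer makes one more known loss uninformative about the later answers.
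2. We take $J\approx n/B$ and hide about $J$ of these losses, multiplied by $B$, among the $n$ components. This *block* has variance $O(B)$ and mean smoothness $O(1)$. Solving it takes about one epoch.
3. We chain $G$ independent blocks so that they must be solved in order. The variance stays $O(B)$, the mean smoothness becomes $O(G)$, and the gap becomes $O(GJ)$.
4. The constraint $G^2J\lesssim K$ permits $G\approx\sqrt{BK/n}$ blocks, for a total of about $\sqrt{nBK}$ calls.

### 3.3 Number of epochs

Suppose that $n\ge K$. By Section 2.2 and Theorem 3.1, tuned SGDM needs $\Theta(E)$ epochs in the worst case, where $E=BK/n$. Theorem 3.3 then reads
$$\mathrm{SFO}^\star/n=\tilde\Theta\big(\min\{E,\sqrt E\}\big).$$
SGDM is therefore nearly optimal when it finishes within one epoch. Beyond one epoch, the best possible improvement is a square root.

### 3.4 Comparison of our results with previous ones

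Let $L,\Delta,\sigma$ be of order one. Our result becomes $\tilde\Theta(\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-4}\})$, whereas row (3) of Table 1 gives $O(\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-3}\})$ under mean-squared smoothness. At $n=\epsilon^{-3}$, for example, the complexity under Assumption 1 is $\tilde\Theta(\epsilon^{-7/2})$. This lies polynomially between the rates of variance reduction and of SGDM.

Arjevani et al. (2023) also treat optimizers that choose their samples, and Chen et al. (2026) prove lower bounds with reusable samples. The difficulty specific to Assumption 1 is that a sample can have a large $L_i$ only at the expense of the other samples. An optimizer that finds one such sample may keep using it, so a lower bound must make this reuse ineffective.

We achieve this even when whole losses are revealed, as in the global oracle model of Foster et al. (2019). Arora et al. (2023) pointed out the lack of specifically nonconvex lower bounds in that model. The regime of several epochs also requires uniformly bounded gradients and a hidden population barely larger than the number of losses that must be found.

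Several ingredients have earlier sources:

- Chains of hidden directions come from Carmon et al. (2020) and Arjevani et al. (2023).
- Stick-breaking gates appear in Chen et al. (2026).
- The term $\sqrt BK$ uses the idea of spreading one hidden direction over many components, as in Peng et al. (2026).
- Lemma A.6 is a fingerprinting argument (Tardos, 2008; Dwork et al., 2015). Disabling traced samples one at a time is the strategy of Hardt and Ullman (2014) and Steinke and Ullman (2015).

## 4. Conclusion

We determined the minimax SFO complexity under bounded variance and bounded mean smoothness, up to logarithmic factors. Batch-size schedules alone cannot improve the worst-case order $BK$. For $n\ge K$, adaptive sampling reduces $E$ epochs to $\sqrt E$, and no optimizer does polynomially better.

Our power of the logarithm is large (the proof gives $C<300$), and the instances for Theorem 3.3(ii) have dimension exponential in a polynomial of $BK$. The bounds are worst-case statements and do not conflict with savings observed on particular networks. Reducing the logarithmic gap and the dimension is left for future work.

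## Appendix A. Proofs of Theorems

### A.1 Proof of Theorem 3.2

Every step has length $\epsilon/L$. Hence $L\le\hat L_i\le\max\{L,L_i\}$ and $L\le\bar L\le2L$ throughout the run. Within a round, put
$$X_t=\frac1n\sum_i\big(L\|D_{t,i}\|/\epsilon-\hat L_i\big)_+ .$$
Given the past, the mean of $g_{t+1}-g_t$ differs from $\nabla f(\theta_{t+1})-\nabla f(\theta_t)$ by at most $\epsilon X_t/L$. Its variance is at most $(\epsilon\bar L/L)^2/\tau\le4\epsilon^2/\tau$. Also $\mathbb E\|g_0-\nabla f(\theta_0)\|\le\epsilon$. Orthogonality of martingale increments therefore gives
$$\mathbb E\|g_t-\nabla f(\theta_t)\|\le3\epsilon+\frac\epsilon L\,\mathbb E\sum_{j<t}X_j.\tag{1}$$

In conditional expectation, Step 3 raises $\bar L$ by $\frac b{n\tau}\sum_{j<\tau}X_j$. The total increase is at most $L$, so the sum of $\mathbb E\sum_{j<\tau}X_j$ over all rounds is at most $Ln\tau/b$.

If $\tau>1$, then $\tau^2\le BK/n$, and so $R\ge n\tau/b$. The average of the right side of (1) over all steps is thus at most $4\epsilon$. If $\tau=1$, the sum in (1) is empty and the same bound holds.

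By $L$-smoothness of $f$,
$$f(\theta_{t+1})\le f(\theta_t)-\frac\epsilon L\|\nabla f(\theta_t)\|+\frac{2\epsilon}L\|g_t-\nabla f(\theta_t)\|+\frac{\epsilon^2}{2L}.$$
Averaging over the $R\tau\ge K$ steps gives $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon+8\epsilon+\epsilon/2$.

Finally, $\tau^2\le\min\{B,K\}$, so the number of calls is at most $R(3b+2\tau^2)=O(BK/\tau)$. This is the stated bound. ∎

### A.2 A chaining lemma

Fix a nondecreasing $C^\infty$ function $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put $\bar\chi=1-\chi$. We use the following special case of the extension theorem of Wells (1973); see also Azagra et al. (2018).

**Proposition A.1.** *Let $Z\subset\mathbb R^d$ be closed, and let $\varphi\colon Z\to\mathbb R$ satisfy $|\varphi(x)-\varphi(x')|\le\frac M4\|x-x'\|^2$. Then $\varphi$ has a differentiable extension to $\mathbb R^d$ whose gradient is $M$-Lipschitz and vanishes on $Z$.*

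Call a function $h$ *$(\lambda,D)$-regular* if $|h|\le\lambda D$, $\|\nabla h\|\le\lambda$, and $\nabla h$ is $\lambda$-Lipschitz.

Let $D\ge1$, $Q\in\mathbb N$, and $\epsilon_0\in(0,1]$. A *block with parameters $(D,V,Q,\epsilon_0)$* consists of a fixed coercive $1$-smooth function $P\ge0$ with $P(0)=0$ and a finitely-valued random family $(h_i,\lambda_i)_{i\in[n]}$ such that:

- (B1) Each $h_i$ is $(\lambda_i,D)$-regular, $H=\frac1n\sum_ih_i$ is $(1,D)$-regular, and $\frac1n\sum_i\lambda_i^2\le V$.
- (B2) For every algorithm making $Q$ calls to $(h_i)$, the probability that some queried point satisfies $\|\nabla(P+H)\|<2\epsilon_0$ is at most $1/8$.

**Lemma A.1.** *There is an absolute constant $C_*$ with the following property. Take $G$ independent copies $(h_i^g,\lambda_i^g)$ of a block, and suppose that $1+\frac1n\sum_i\max_g\lambda_i^g\le\bar\lambda$ always holds. If*
$$C_*GD\bar\lambda\le\epsilon_0^4K\quad\text{and}\quad C_*V\le\epsilon_0^4\sigma^2/\epsilon^2,\tag{2}$$
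*then $GQ/2$ calls are insufficient. The second condition is unnecessary if $h_1=\dots=h_n$ always holds.*

*Proof.* By enlarging $C_*$, we may assume that $D$ exceeds a large absolute constant.

**Construction.** Let $Z_g=\{x:\|\nabla(P+H^g)(x)\|\le\epsilon_0\}$. Apply Proposition A.1 to the function that is $1$ on $Z_g$ and $0$ at distance at least $\epsilon_0/2$ from $Z_g$. This gives a $16\epsilon_0^{-2}$-smooth function $d_g$.

Every point is within $\epsilon_0/2$ of the set on which $d_g$ was prescribed. Hence $|d_g|\le3$ and $\|\nabla d_g\|\le8/\epsilon_0$. Since $P+H^g$ is $2$-smooth, both $d_g$ and $\nabla d_g$ vanish wherever $\|\nabla(P+H^g)\|\ge2\epsilon_0$. Put $\omega=\epsilon_0^2/16$.

The variable is $\theta=(x_g,k_g)_{g\in[G]}$, where $k_g\in\mathbb R^{M_0}$ and $M_0$ is large. Draw independent uniform *keys* $\iota_g\in[M_0]$, and set
$$e_g=k_g[\iota_g]\,\bar\chi\Big(\frac{\|k_g\|}{5D}\Big),\qquad\vartheta_g=\frac\pi2\chi\Big(\frac{e_g}D\Big),\qquad\gamma_g=\sin^2\vartheta_{g-1}\prod_{j\ge g}\cos^2\vartheta_j,$$
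with $\vartheta_0=\pi/2$. Let $\mathcal B=\{k\ge0:\|k\|\le4D\}$ and $U(e)=C_1\int_0^e\chi(2t)\bar\chi(t/(2D))\,dt$, where $C_1$ is a large absolute constant. Define
$$f_i(\theta)=\sum_{g=1}^G\Big[P(x_g)+\tfrac12\operatorname{dist}(k_g,\mathcal B)^2-U(e_g)+\gamma_g\big(h_i^g(x_g)-\omega d_g(x_g)\tanh e_g\big)\Big].\tag{3}$$

**Smoothness, variance, and gap.** Let $\Psi=\bigotimes_g(\cos\vartheta_g,\sin\vartheta_g)$, a unit vector indexed by bit strings. Then $\gamma_g=\|\Pi_g\Psi\|^2$, where $\Pi_g$ projects onto the strings whose last $1$ is in position $g-1$ (the zero string if $g=1$). These projections are mutually orthogonal, so $\sum_g\gamma_g\le1$.

The first and second derivatives of $\vartheta\mapsto\Psi$ in a unit direction have norms $1$ and at most $\sqrt3$. Hence $\|\Psi'\|$ and $\|\Psi''\|$ are $O(1/D)$ along any unit-speed line in $\theta$.

Suppose that $F_g(x_g,k_g)$ is $(\mu_g,D)$-regular. Differentiating $\sum_g\gamma_gF_g=\langle\Psi,\sum_gF_g\Pi_g\Psi\rangle$ along lines shows that this sum is $O(\max_g\mu_g)$-smooth and has squared gradient norm $O(\sum_g\gamma_g\mu_g^2)$. We apply this to $h_i^g$ and to the $(O(1),D)$-regular function $\omega d_g\tanh e_g$.

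Only the $h_i^g$ depend on $i$. The instance therefore has mean smoothness $O(\bar\lambda)$, variance $O(V)$, and gap $O(GD)$. Its variance is zero if the $h_i$ coincide. It is coercive, and adding a fixed constant makes every $f_i$ nonnegative.

**Stationary points.** We claim that
$$\|\nabla f(\theta)\|\le\omega/12\quad\Longrightarrow\quad e_G>2D.\tag{4}$$
Assume the left side. Regard the terms of $f$ other than the two penalties as a function of $(x,e)$, and let $-\psi_g$ be its derivative in $e_g$. Then
$$\psi_g=U'(e_g)+\omega\gamma_gd_g(x_g)\operatorname{sech}^2e_g+r_g.$$
Here $r_g$ comes from the derivatives of the $\gamma_j$. It is $O(1)$, independently of $C_1$, and vanishes unless $D<e_g<2D$. Choose $C_1$ so that $\psi_g\ge1$ whenever $1\le e_g\le2D$.

Let $\bar k_g$ be the projection of $k_g$ onto $\mathcal B$. We have $\nabla_{k_g}f=k_g-\bar k_g-\psi_g\nabla e_g$, so $\|k_g-\bar k_g\|=O(1)$ and $\|k_g\|<5D$. Thus $e_g=k_g[\iota_g]$, and $\nabla e_g$ is the coordinate vector $\mathbf 1_{\iota_g}$.

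If $e_g<-1$, this coordinate of $\nabla_{k_g}f$ has modulus at least $1-3\omega$, which is impossible. If $e_g\le2D$, pairing $\nabla_{k_g}f$ with the feasible direction $4D\mathbf 1_{\iota_g}-\bar k_g$ gives
$$\psi_g\le4\|\nabla f\|\le\omega/3.\tag{5}$$
It follows that every $e_g$ lies in $[-1,1)\cup(2D,\infty)$.

Suppose that $e_G<1$, and take the least $g$ such that $e_j<1$ for all $j\ge g$. Then $\gamma_g=1$, and
$$\|\nabla(P+H^g)(x_g)\|\le\|\nabla f\|+\omega\|\nabla d_g\|\le\epsilon_0.$$
Hence $d_g(x_g)=1$ and $\psi_g\ge\omega\operatorname{sech}^21>\omega/3$. This contradicts (5) and proves (4).

**Number of calls.** Treat the output as one more call, and let the optimizer continue arbitrarily afterward. We simulate the oracle in levels $g=1,\dots,G$.

At level $g$, a call is a *hit* if $\|\nabla(P+H^g)(x_g)\|<2\epsilon_0$. A hit ends the level, and the same call is passed to the next level. Any other call is answered from (3) as if $d_g\equiv0$ and $e_j\equiv0$ for $j\ge g$. A level also ends after $Q$ answered calls.

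An answer at level $g$ uses only the earlier blocks, their keys, and one call to block $g$. By (B2), each level ends in a hit with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, fewer than $G/2$ levels end in a hit. In that case more than $GQ/2$ calls are answered.

An answer at level $g$ is the true answer provided that $e_j<1/2$ for all $j\ge g$. For any vector $k_j$, at most $400D^2$ values of $\iota_j$ give $e_j\ge1/2$. The simulation does not use $\iota_j$ before level $j+1$. For large $M_0$, the proviso therefore holds for all answered calls with probability at least $3/4$.

By (4), with probability at least $1/2$, the first $\lfloor GQ/2\rfloor+1$ points of the true run all have $\|\nabla f\|>\omega/12$.

**Scaling.** Replace $f_i(\theta)$ by $\alpha\varrho f_i(\theta/\varrho)$, where $\alpha=24\epsilon/\omega$ and $\varrho$ is a large constant multiple of $\alpha\bar\lambda/L$. Then (A1) holds, and the gradient threshold becomes $2\epsilon$. The variance is $O(\alpha^2V)$ and the gap is $O(\alpha^2\bar\lambda GD/L)$. Thus (2) implies (A2) and (A3). ∎

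### A.3 Proofs of Theorems 3.3(i) and 3.1

We use the following fact twice. Suppose that $n'$ marked indices are placed uniformly in $[n]$ and that at most $n/2$ calls are made. Then each newly called index is marked with conditional probability at most $2n'/n$.

**Lemma A.2.** *Let $n_0,n_1\in\mathbb N$ with $n_0n_1\le n$. There is a block with parameters*
$$D=1,\qquad V=n/n_1,\qquad Q=1+\lfloor n/(64n_1)\rfloor,$$
*and absolute $\epsilon_0$, in which $\lambda_i=n/(n_1\sqrt{n_0})$ for $n_0n_1$ indices and $\lambda_i=0$ for the others.*

*Proof.* Choose $n_0$ disjoint classes of $n_1$ indices uniformly at random. Give class $j$ an independent uniform label $\mu_j\in[M]$, where $M$ is large. On $\mathbb R^{n_0\times M}$, put $P(x)=\|x\|^2/2$ and
$$h_i(x)=-c_0\lambda_i\,x_{j,\mu_j}\,\bar\chi(\|x\|)\qquad(i\text{ in class }j).$$
All other $h_i$ are zero. Then $H(x)=-c_0\langle u,x\rangle\bar\chi(\|x\|)$ for the unit vector $u=n_0^{-1/2}\sum_j\mathbf 1_{(j,\mu_j)}$. A small absolute $c_0$ ensures (B1) and $\|\nabla H\|\le1/2$.

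Put $\epsilon_0=c_0/4$. If $\|\nabla(P+H)(x)\|<2\epsilon_0$, then $\|x\|<1$ and $\|x-c_0u\|<c_0/2$.

The first $Q-1$ calls touch at most $n_0/32$ classes in expectation. They therefore touch fewer than $n_0/2$ classes with probability at least $15/16$.

A vector of norm below $1$ has at most $16n_0/c_0^2$ coordinates exceeding $c_0/(4\sqrt{n_0})$. For large $M$, with probability at least $15/16$, no queried vector of norm below $1$ exceeds this value at the label of a class not yet touched. On these two events, every such query satisfies $\|x-c_0u\|\ge3c_0/(4\sqrt2)>c_0/2$. This proves (B2). ∎

*Proof of Theorem 3.3(i).* Let $n_1=\min\{n,\lceil C_2n/B\rceil\}$ for a large absolute constant $C_2$, so that $Q=\Omega(B)$. If $B\ge C_2$, the second condition in (2) holds. Otherwise $n_1=n$, and the components coincide.

For $n_0=1$, we may take $\bar\lambda=1+G$ and $G=\Theta(\sqrt K)$. Lemma A.1 gives $\Omega(B\sqrt K)$, which suffices if $B\ge K$.

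If $B<K$, take $n_0=\lfloor n/n_1\rfloor$. Then every $\lambda_i$ is $O(\sqrt B)$, so we may take $\bar\lambda=O(\sqrt B)$ and $G=\Theta(K/\sqrt B)$. This gives $\Omega(\sqrt BK)$. ∎

*Proof of Theorem 3.1.* Take $n_1$ as above and $n_0=1$. In (3), use the *same* random class $I$ in all copies, with independent labels. Now $\bar\lambda=2$, so we may take $G=\Theta(K)$.

In the simulation, end a level after the first answered call whose index lies in $I$, instead of after $Q$ calls. The points examined at level $g$ are then independent of the label of copy $g$. For large $M$ and $M_0$, with probability at least $3/4$, none of the first $T+1$ simulated calls is a hit or violates the proviso on the keys.

The sequence of indices is independent of $I$. The probability that at least $G$ of its first $T+1$ terms lie in $I$ is at most $(T+1)n_1/(nG)$. This is at most $1/4$ for some $T=\Omega(BK)$. The conclusion follows from (4) and the same scaling. ∎

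### A.4 A block that resists sample reuse

Let $J,Q\in\mathbb N$, and let $m\ge C_0\log(2JQ)$ be an integer, where $C_0$ is a sufficiently large absolute constant. Set
$$N=2^m,\qquad M=N^3,\qquad\Lambda=32(J+1)^2,\qquad\zeta=\frac1{16(J+1)},\qquad Z=Jm^{14}.$$
The choice of $C_0$ makes $m$ large, and makes each fixed polynomial in $J,Q,m$ that occurs below smaller than $N^{1/4}$.

**Histories and tables.** An *answer* is a pair $(s,r)$ consisting of a word $s\in[M]^N$ and a number $r\in\Lambda^{-1}\mathbb Z\cap[1/8,1]$. A *history* $c$ is a sequence of $|c|\le J$ answers.

A *table* $w$ assigns a row $w_c\in[-1,1]^{N\times M}$ to each history with $|c|<J$. Define
$$q_w(c,s)=\frac1N\sum_{i=1}^Nw_c(i,s_i),\qquad S_w(\emptyset)=0,\qquad S_w(c,s,r)=S_w(c)+2-\Lambda|r-q_w(c,s)|.$$
Thus $r$ is a claimed value of $q_w(c,s)$, and the *score* $S_w\le2J$ rewards accurate claims.

A history is *alive for $w$* if $|r-q_w|\le\zeta$ at each of its answers. Since $\Lambda\zeta=2J+2$, every history that is not alive has score below $-2$.

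Draw a hidden table $p$ with independent entries uniform on $[-1,1]$. Given $p$, a *sample table* $w$ has independent $\pm1$ entries with mean $p$.

Call $p$ *rich* if, for each $c$ and $i$, at least $M/8$ of the entries $p_c(i,\cdot)$ are at least $1/2$. By Hoeffding's inequality, one pair $(c,i)$ fails with probability at most $e^{-M/32}$. There are at most $e^{N^2}$ pairs, so $p$ is rich with probability at least $1-e^{-N}$.

**Variables.** Consider the complete binary tree with leaves $[N]$. Identify a node $v$ with its set of leaves, and denote the root by $o$. Note that $\sum_v|v|/N=m+1$.

The variable is $x=(z,a,y)$. The vectors $z$ and $a$ have one coordinate for each history. The vector $y$ has a part $y_{c,v}\in\mathbb R^{[M]^v}$ for each node $v$ and each history with $|c|<J$. Put $\alpha_{c,v}=a_c\sqrt{|v|/N}$, and define the compact convex set
$$\mathcal X=\{x\ge0:\ \|z\|\le Z,\ \|a\|\le1,\ \|y_{c,v}\|\le\alpha_{c,v}\text{ for all }c,v\}.$$
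The function below is to be maximized on $\mathcal X$. The vector $z$ stores histories, $a$ selects the best stored histories, and $y$ assembles words that extend them.

**Storing and selecting histories.** Let $\tilde z=z+\mathbf 1_\emptyset$, and let $\Pi_t$ keep the coordinates $c$ with $S_w(c)\ge t$. Define
$$\ell(t)=\sqrt{1+\|\Pi_t\tilde z\|^2},\qquad\rho_t=\frac{\Pi_t\tilde z}{\ell(t)},\qquad\Phi_w(z)=-\log\int_0^\infty e^{-t-\ell(t)}\,dt.$$
Let $\pi(t)=e^{\Phi_w-t-\ell(t)}$, a probability density on $[0,\infty)$. Writing $t'=t-1/4$, put
$$u_w(z)=\int_0^\infty\rho_{t'}\,\pi(t)\,dt.$$
Differentiation gives $\nabla\Phi_w=\int\rho_t\,\pi(t)\,dt$ and, for a fixed vector $b$,
$$\nabla_z\langle b,u_w\rangle=\int\Big[\frac{\Pi_{t'}b-\langle b,\rho_{t'}\rangle\rho_{t'}}{\ell(t')}+\langle b,\rho_{t'}\rangle(\nabla\Phi_w-\rho_t)\Big]\pi(t)\,dt.\tag{6}$$
The function $\ell$ is nonincreasing and equals $1$ for $t>2J$. Hence
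$$\pi\le1,\qquad1\le\int\ell\,\pi\,dt\le\Phi_w\le2J+1,\tag{7}$$
where the middle inequality is Jensen's inequality applied to $\int e^\ell\pi\,dt=e^{\Phi_w}$.

**Assembling words.** For $a_c>0$, write $\hat y_{c,v}=y_{c,v}/\alpha_{c,v}$. Let $A_{c,v}$ be the diagonal matrix with entries
$$A_{c,v}(s)=2+\min\{1,(S_w(c)+2)_+\}\cdot\frac1{|v|}\sum_{i\in v}w_c(i,s_i)\in[1,3].$$
Let $\nu(\hat y)=\hat y+(1-\|\hat y\|^2)\mathbf 1_*$, where $*$ is the word $(1,\dots,1)$. On the nonnegative unit ball, $\nu\ge0$ and $\sqrt3/2\le\|\nu\|\le5/4$.

For a leaf $v$, let $\kappa_{c,v}$ be the vector with all entries $M^{-1/2}$. For a node with children $v_1,v_2$, let $\kappa_{c,v}=\nu(\hat y_{c,v_1})\otimes\nu(\hat y_{c,v_2})$. Define
$$\Gamma_w(a,y)=\sum_{|c|<J,\ a_c>0}\ \sum_v\alpha_{c,v}^2\,\big\langle\hat y_{c,v},\,A_{c,v}\hat y_{c,v}+m^{-2}\kappa_{c,v}\big\rangle\,\bar\chi\Big(\tfrac14\sum_{v'}\|\hat y_{c,v'}\|^2\Big),$$
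where $v'$ ranges over $v$ and its children.

Completed words are converted into longer histories by the linear map
$$(T_wy)_{(c,s,r)}=y_{c,o}(s)\big(1-\Lambda|r-q_w(c,s)|\big)_+,\qquad(T_wy)_\emptyset=0.$$
Its operator norm is at most $1$. With $y_o=(y_{c,o})_c$, define
$$\varphi_w(x)=\Phi_w(z)+\bar\chi\Big(\frac{\|a\|^2+\|y_o\|^2}4\Big)\Big[\big\langle m^{-3}a+m^{-12}T_wy,\ u_w(z)\big\rangle+m^{-7}\Gamma_w(a,y)\Big].$$
At points of $\mathcal X$, every cutoff equals $1$ and has zero derivative.

**Lemma A.3.** *For every table $w$, the function $\varphi_w$ is $(O(1),J)$-regular. It is determined by the rows $w_c$ of the histories alive for $w$.*

*Proof.* The first three derivatives of $\ell(t)$ in $z$ have operator norm $O(1)$. Differentiating under the integral shows that $u_w$, and the first two derivatives of $\Phi_w$ and $u_w$, are $O(1)$.

Each term of $\Gamma_w$ has the form $\alpha^2F(Y/\alpha)$. Here $\alpha=\alpha_{c,v}$ and $Y=(y_{c,v},\sqrt2y_{c,v_1},\sqrt2y_{c,v_2})$, with the children omitted at a leaf. The function $F$ is supported in a ball of radius $\sqrt8$, and its derivatives of order at most two are $O(1)$.

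For $\alpha>0$, the term therefore has value $O(\alpha^2)$, gradient $O(\alpha)$, and Hessian $O(1)$ in $(\alpha,Y)$. Its extension by zero to $\alpha\le0$ is $O(1)$-smooth. Each $y_{c,v}$ occurs in at most two terms, and $\sum_v|v|/N=m+1$. Hence $\Gamma_w$ is $O(m)$-smooth, and
$$|\Gamma_w|=O(m\|a\|^2),\qquad\|\nabla\Gamma_w\|=O(m\|a\|).\tag{8}$$
The outer cutoff and (7) now give regularity.

A history that is not alive has score below $-2$. It is removed by every $\Pi_t$ with $t\ge-1/4$, and its matrices $A_{c,v}$ equal twice the identity. Moreover, $u_w$ is supported on alive histories, whose prefixes are also alive. Hence no other rows enter $\varphi_w$. ∎

The *slope* of a function $\varphi$ at a point $x$ of a closed convex set is the distance from $\nabla\varphi(x)$ to the normal cone at $x$. Equivalently, it is the least $\delta\ge0$ such that $\langle\nabla\varphi(x),x'-x\rangle\le\delta\|x'-x\|$ for all $x'$ in the set.

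Let $\mathcal T=\{c:|c|=J,\ S_p(c)\ge-1/4\}$.

**Lemma A.4.** *Suppose that $p$ is rich and that $\varphi_p$ has slope at most $m^{-13}$ at $x\in\mathcal X$. Then $\sum_{c\in\mathcal T}a_c^2\ge1/4$.*

*Proof.* Assume otherwise, and omit the subscript $p$. Put $b=m^{-3}a+m^{-12}Ty\ge0$. Let $t_*\ge0$ be the largest $t$ with $\|\Pi_t\tilde z\|\ge1$.

We first note that every finite measure $\mu$ on $(-\infty,t_*]$ satisfies
$$\Big\|\int\rho_t\,d\mu\Big\|\ge\frac{\mu(\mathbb R)}{3m}.\tag{9}$$
Indeed, $1\le\|\Pi_t\tilde z\|<2^m$ on this interval. Some range $2^j\le\|\Pi_t\tilde z\|<2^{j+1}$ therefore carries at least a fraction $1/m$ of $\mu$. In that range, the nonnegative vectors $\Pi_t\tilde z$ all dominate the smallest of them, and $\ell(t)\le3\cdot2^j$.

*Step 1: the density $\pi$ is concentrated just above $t_*$.* Equations (6) and (7) give $\langle\nabla_z\varphi,z\rangle\le O(J)$. Test the slope by replacing $z$ with the vector of norm $Z$ parallel to the positive part $(\nabla_z\varphi)_+$. This gives
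$$\|(\nabla_z\varphi)_+\|\le2m^{-13}+O(J/Z)\le3m^{-13}.\tag{10}$$
Since $\nabla\Phi\ge0$ and (6) has norm $O(m^{-3})$, we get $\|\nabla\Phi\|=O(m^{-3})$. By (9), $\int_0^{t_*}\pi\,dt=O(m^{-2})$. For $t>t_*$ we have $1\le\ell(t)\le\sqrt2$. Therefore
$$\pi(t)=\Omega(1)\qquad(t_*<t\le t_*+1).\tag{11}$$

*Step 2: $a$ selects high scores.* Let $\mathcal A=\{c:S(c)\ge t_*-1/4\}$. Only $t\le t_*$ contributes to $u$ outside $\mathcal A$, so that part of $u$ has norm $O(m^{-2})$. Applying (9) and (11) to $t\in(t_*,t_*+1/4]$ gives $\|u\|=\Omega(1/m)$.

Test the slope with $x'=(z,u/\|u\|,0)$, for which $\|x'-x\|=O(\sqrt m)$. By (8),
$$m^{-3}\big(\|u\|-\langle u,a\rangle\big)\le O(m^{-11/2}).$$
On the other hand, $\langle u,a\rangle\le\|u\|\|a_{\mathcal A}\|+O(m^{-2})$. Thus $\|a_{\mathcal A}\|\ge1-O(1/m)$. The histories of length $J$ in $\mathcal A$ belong to $\mathcal T$, so
$$\sum_{c\in\mathcal A,\ |c|<J}a_c^2\ge\frac12.\tag{12}$$

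*Step 3: $y$ holds good words.* For $a_c>0$, let $G_{c,v}=\alpha_{c,v}^{-1}\nabla_{y_{c,v}}\Gamma$. Let $\delta_{c,v}$ be the distance from $G_{c,v}$ to the normal cone of the nonnegative unit ball at $\hat y_{c,v}$.

With $z$ and $a$ fixed, the constraint on $y$ is a product of nonnegative balls. The slope of $\Gamma$ on this product is at most $m^7(m^{-13}+m^{-12})$. Hence
$$\sum_{c,v}\alpha_{c,v}^2\delta_{c,v}^2\le4m^{-10}.$$
Call $v$ *bad for $c$* if $\delta_{c,v}>m^{-4}$. The histories with $\sum_{v\text{ bad}}|v|/N>1/m$ have total $a_c^2$-weight at most $4/m$. By (12), the remaining histories $c\in\mathcal A$ with $|c|<J$ have weight at least $1/3$.

Fix one of these with $a_c>0$, and omit it from the notation. Since $S(c)\ge-1/4$, the minimum in the definition of $A_v$ equals $1$. Let $\bar A_v$ be the mean of $A_v(s)$ under the distribution proportional to $\nu(\hat y_v)(s)^2$.

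Differentiating the terms of $v$ and its parent gives
$$G_v=2A_v\hat y_v+m^{-2}\kappa_v+2m^{-2}(\xi-2\xi_*\hat y_v).$$
Here $\xi\ge0$ is the contraction of the parent's $\hat y$ with the sibling's $\nu(\hat y)$, so $\|\xi\|\le2$. At the root, $\xi=0$.

Suppose that $v$ is not bad. Then $G_v=\mu\hat y_v-\xi'+e$, where
$$\|e\|\le m^{-4},\qquad\mu\ge0,\qquad\xi'\ge0,\qquad\langle\xi',\hat y_v\rangle=0,\qquad\mu(1-\|\hat y_v\|)=0.$$
Coordinatewise, this implies
$$e\ge(2A_v-8m^{-2}-\mu)\hat y_v+m^{-2}\kappa_v.$$
The restriction of $\kappa_v$ to $F=\{s:2A_v(s)\ge\mu+8m^{-2}\}$ therefore has norm at most $m^{-2}$.

If $\mu=0$, then $F$ contains every word, which contradicts $\|\kappa_v\|\ge3/4$. Thus $\|\hat y_v\|=1$, $\nu(\hat y_v)=\hat y_v$, and $\mu=\langle G_v-e,\hat y_v\rangle\le2\bar A_v+O(m^{-2})$. It follows that $A_v(s)\le\bar A_v+O(m^{-2})$ outside $F$.

At an internal node, the mean of $A_v$ under the normalized product distribution $\kappa_v^2$ is $(\bar A_{v_1}+\bar A_{v_2})/2$. At a leaf, richness gives a symbol outside $F$ with $A_v\ge5/2$. In these two cases, respectively,
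$$\bar A_v\ge\tfrac12(\bar A_{v_1}+\bar A_{v_2})-O(m^{-2}),\qquad\bar A_v\ge\tfrac52-O(m^{-2}).$$
At bad nodes, the same inequalities hold with error $2$. Multiplying by $|v|/N$ and summing over the tree gives $\bar A_o\ge5/2-O(1/m)$.

The root has weight $1$, so it is not bad. Thus $\hat y_o^2$ is a probability distribution under which $q(c,s)$ has mean at least $1/2-O(1/m)$. It gives probability at least $1/4$ to the words with $q(c,s)\ge1/4$.

For each such word, the coefficients $(1-\Lambda|r-q(c,s)|)_+$ sum to $1$, and at most two are nonzero. Each corresponding history has score at least $S(c)+1$. With $\mathcal A'=\{c:S(c)\ge t_*+3/4\}$, we obtain
$$\|(Ty)_{\mathcal A'}\|^2\ge\tfrac13\cdot\tfrac14\cdot\tfrac12.\tag{13}$$

*Step 4: $z$ can be improved.* Let $c\in\mathcal A'$. By (11), $\partial\Phi/\partial z_c\ge\Omega(\tilde z_c)$. By (6) and (11),
$$\partial\langle b,u\rangle/\partial z_c\ge\Omega(b_c)-2\|b\|\tilde z_c.$$
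Since $\|b\|\le2m^{-3}$, adding these gives $\partial\varphi/\partial z_c\ge\Omega(m^{-12})(Ty)_c$. Together with (13), this contradicts (10). ∎

**Lemma A.5.** *For every $p$ and every $x\in\mathcal X$, a sample table $w$ satisfies*
$$\|\mathbb E_w\nabla\varphi_w(x)-\nabla\varphi_p(x)\|\le m^{-14}.$$

*Proof.* Each $q_w(c,s)$ has mean $q_p(c,s)$ and variance at most $1/N$. Hence $\mathbb E|S_w(c)-S_p(c)|\le\delta$, where $\delta=\Lambda J/\sqrt N$.

For a fixed vector $b$,
$$\int_{\mathbb R}\|(\Pi_t^w-\Pi_t^p)b\|^2\,dt=\sum_cb_c^2\,|S_w(c)-S_p(c)|.$$
Both projections vanish for $t>2J$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\int_{-1/4}^\infty\|(\Pi_t^w-\Pi_t^p)b\|\,dt\le\sqrt{3J\delta}\,\|b\|.\tag{14}$$

The changes in $\ell(t)$, $1/\ell(t)$, and $\rho_t$ are each at most $\|(\Pi_t^w-\Pi_t^p)\tilde z\|$. Interpolate linearly between $\ell^p$ and $\ell^w$. Every interpolant is nonincreasing, so its density is at most $1$, as in (7). Differentiating along the interpolation yields
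$$\|\pi^w-\pi^p\|_{L^1}\le2\int_0^\infty|\ell^w-\ell^p|\,dt.$$

For each $(c,s)$, at most four coefficients of $T_w-T_p$ are nonzero, and each is at most $\Lambda|q_w(c,s)-q_p(c,s)|$ in modulus. Applying $T_w-T_p$ or its transpose to a fixed unit vector thus gives expected norm at most $2\delta$.

Insert these estimates one factor at a time into the formulas for $\nabla\Phi$, $u$, $T^\top u$, and (6). Using $\pi\le1$ and (14), the gradient of the terms other than $\Gamma$ changes by $O(Z\sqrt{J\delta})$ in expected norm.

Finally, $\Gamma$ is affine in the entries $A_{c,v}(s)$, and $|\mathbb EA^w_{c,v}(s)-A^p_{c,v}(s)|\le\delta$. The calculation giving (8) shows that $\|\mathbb E\nabla\Gamma_w-\nabla\Gamma_p\|=O(m\delta)$. The total is at most $m^{-14}$ by the choice of $m$. ∎

**Lemma A.6.** *Let $w^1,\dots,w^{J-1}$ be sample tables, independent given $p$. Let $\mathcal D$ consist of the rows $w^j_c$ for which $c$ is alive for $w^j$. For every history $c$,*
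$$\Pr(c\in\mathcal T\mid\mathcal D)\le\frac1{4N\zeta^2}.$$

*Proof.* Whether a history is alive depends only on the rows of its proper prefixes. Thus $\mathcal D$ can be revealed in order of length, with the earlier rows determining which rows are revealed next. The likelihood of a value of $\mathcal D$ is the product of $(1+wp)/2$ over its revealed entries.

Given $\mathcal D$, the entries of $p$ are therefore independent. By the uniform prior, an entry with $k$ revealed signs has conditional mean equal to their sum divided by $k+2$.

We may assume that $|c|=J$. For each of the $J+1$ prefixes of $c$, consider the set of tables for which that prefix is alive. These sets are nested and have at most $J-1$ elements. Hence two consecutive sets coincide, say those of $c'$ and $(c',s,r)$. Let $k$ be their size.

Each of these $k$ tables has $q_{w^j}(c',s)\le r+\zeta$. Since $r\ge1/8$,
$$\mathbb E[q_p(c',s)\mid\mathcal D]\le\frac k{k+2}(r+\zeta)\le r+\zeta-\frac{2r}{J+1}\le r-3\zeta.$$
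Membership in $\mathcal T$ requires $c$ to be alive for $p$, and so requires $q_p(c',s)\ge r-\zeta$. The conditional variance of $q_p(c',s)$ is at most $1/N$. Chebyshev's inequality finishes the proof. ∎

**Lemma A.7.** *Suppose that $Jm^{30}\le n_1\le n$ and $Q\le Jn/(32n_1)$. There is a block with parameters $(J,\,n/n_1,\,Q,\,m^{-28})$ and $\frac1n\sum_i\lambda_i=1$.*

*Proof.* Choose a uniform set $I\subset[n]$ of size $n_1$, and give its members sample tables that are independent given $p$. For a member $i$ with table $w$, put $\lambda_i=n/n_1$ and $h_i=-\lambda_im^{-14}\varphi_w$. For other indices, put $\lambda_i=0$ and $h_i=0$. Let $P=\frac12\operatorname{dist}(\cdot,\mathcal X)^2$. Lemma A.3 gives (B1).

Let $\bar\varphi$ be the mean of the $n_1$ functions $\varphi_w$, and let $\bar x$ be the projection of $x$ onto $\mathcal X$. Suppose that $\|\nabla(P+H)(x)\|<2m^{-28}$. Then
$$x-\bar x=m^{-14}\nabla\bar\varphi(x)+O(m^{-28}).$$
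In particular, $\|x-\bar x\|=O(m^{-14})$. The vector $m^{14}(x-\bar x)$ is normal to $\mathcal X$ at $\bar x$, and $\bar\varphi$ is $O(1)$-smooth. Hence
$$\bar\varphi\text{ has slope }O(m^{-14})\text{ at }\bar x.\tag{15}$$

Now consider an algorithm making $Q\le n/2$ calls. By exchangeability, we may assign the tables $w^1,w^2,\dots$ in the order in which members of $I$ are first called. The probability of calling at least $J$ distinct members is at most $2Qn_1/(nJ)\le1/16$.

Outside this event, the run agrees with a modified run in which every member after the first $J-1$ returns zero. By Lemma A.3, the points of the modified run depend only on $\mathcal D$, on $I$, and on the algorithm's randomness. The last two are independent of $p$ and the tables.

Fix one of these points, and write $\bar x=(z,a,y)$. By Lemma A.6 and Markov's inequality,
$$\Pr\Big(\sum_{c\in\mathcal T}a_c^2\ge\tfrac14\Big)\le\frac1{N\zeta^2}.$$

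Given $p$ and $\bar x$, the vectors $\nabla\varphi_{w^j}(\bar x)$ for $j\ge J$ are independent and have norm $O(1)$. Their centered sum, divided by $n_1$, has expected norm $O(n_1^{-1/2})=O(m^{-15})$. By the bounded differences inequality, its norm exceeds $m^{-14}$ with probability at most $e^{-\Omega(m^2)}$. The first $J-1$ tables contribute $O(J/n_1)$. With Lemma A.5, this gives
$$\|\nabla\bar\varphi(\bar x)-\nabla\varphi_p(\bar x)\|=O(m^{-14})\tag{16}$$
except with probability $e^{-\Omega(m^2)}$.

Take a union bound over the $Q$ points and the event that $p$ is not rich. The total failure probability is at most
$$e^{-N}+Q\big((N\zeta^2)^{-1}+e^{-\Omega(m^2)}\big)\le\tfrac1{16}.$$
When no failure occurs, Lemma A.4 shows that $\varphi_p$ has slope greater than $m^{-13}$ at every $\bar x$. By (16), statement (15) is then false at every queried point. This proves (B2). ∎

### A.5 Proof of Theorem 3.3(ii)

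Let $m=\lceil2C_0\log(2BK)\rceil$, $W=m^{113}$, and $n'=\min\{n,BK\}$. The target quantity is $\min\{BK,\sqrt{nBK}\}=\sqrt{n'BK}$.

If $\min\{B,K\}<W^3$, then $BK\le W^{3/2}(B\sqrt K+\sqrt BK)$, and part (i) suffices. Otherwise, set
$$J=\Big\lceil\frac{n'}{BW^2}\Big\rceil,\qquad n_1=\Big\lceil\frac{Wn}B\Big\rceil,\qquad Q=\Big\lfloor\frac{Jn}{32n_1}\Big\rfloor,\qquad G=\Big\lfloor\sqrt{\frac K{JW}}\Big\rfloor.$$
Since $B\le n$ and $B,K\ge W^3$, we have
$$J\le\frac{2K}{W^2},\qquad Jm^{30}\le n_1\le\frac{2Wn}B\le n,\qquad\frac{JB}{128W}\le Q\le BK,\qquad G\ge1.$$
In particular, $m\ge C_0\log(2JQ)$, and Lemma A.7 applies.

For $G$ copies of its block, we may take $\bar\lambda=1+G$. Then
$$GD\bar\lambda\le\frac{2K}W,\qquad V\le\frac BW\le\frac{2\sigma^2}{W\epsilon^2},\qquad\epsilon_0^4=\frac mW.$$
Thus (2) holds once $m\ge2C_*$. By Lemma A.1, the following number of calls is insufficient:
$$\frac{GQ}2=\Omega\Big(\frac{B\sqrt{JK}}{W^{3/2}}\Big)=\Omega\Big(\frac{\sqrt{n'BK}}{W^{5/2}}\Big).$$
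This proves (ii).

Finally,
$$\min\big\{BK,\sqrt{BK(n+K)}\big\}\le\sqrt{n'BK}+\sqrt BK,$$
so parts (i) and (ii) match Theorem 3.2 up to logarithmic factors. If $n\le K$ or $B=n$, the right side is $O(B\sqrt K+\sqrt BK)$, and part (i) alone matches Theorem 3.2. ∎
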